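# The Value of the Trade Count in Exponential Family Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian traders in an exponential family market pool their data perfectly if the market posts how many trades have occurred. We ask what happens if it posts only the price. Consider a market for the mean of a bounded continuous outcome, with $N$ traders in expectation. With the count, the cumulative squared error of the prices is $O(\log N)$. Without it, we show that equilibria exist and that every equilibrium has cumulative error $N^{1/2+o(1)}$. No linearity, monotonicity or continuity is assumed of the traders' strategies. The loss is caused by incentives, since traders who cooperated could encode the count in the price. We also show that a volume indicator with $k$ levels reduces the error to at most $kN^{1/(k+1)}$.

## 1. Introduction

A prediction market passes information from one trader to the next through a price. The price tells a newcomer what his predecessors expect, but to combine it with his own data he must also know how much evidence it represents. Abernethy, Kutty, Lahaie and Sami [2014, Section 4] show that Bayesian traders in an exponential family market compute a running average of their observations. They remark that the market maker should publish the number of trades so that each trader can find the right weight. How much is lost if this number is withheld? Can rational traders recover it from the price?

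In this paper we answer both questions for a bounded continuous outcome. With $N$ traders in expectation:

- if the count is posted, the closing price has mean squared error $O(N^{-1}\log N)$;
- if it is not, the error is $N^{-1/2+o(1)}$ in *every* equilibrium.

In the second case the market is about as accurate as one observer with $\sqrt N$ data points.

The exponent is easy to guess. If everyone gives his observation weight $a$, sampling noise leaves an error of order $a$, and the slow correction of the opening price costs $1/(Na)$. The difficulty is that the weight may depend on the price in an arbitrary measurable way. Some prices might signal a young market and others a mature one, with the two kinds interleaved at many scales. For discrete outcomes such equilibria exist and are fully efficient. Most of our work goes into showing that for continuous outcomes they cannot improve the exponent.

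Section 2 gives the model and the main theorem. The remaining sections proceed as follows:

- In Section 3 we prove existence and the upper bound.
- In Section 4 we study what happens when confident and unconfident traders leave the market at the same price.
- In Section 5 we deduce the lower bound.
- In Section 6 we show that a very coarse indicator of volume recovers most of the loss.

**Related Work.** The closest work is the analysis of Abernethy et al. [2014], which assumes the count is known. Dudík et al. [2017] analyze forecast error for risk-averse traders with fixed beliefs. Frongillo et al. [2015] ask when an agent's sample size can be elicited from his full predictive distribution. Our traders communicate only its mean, and the meaning of that message is determined in equilibrium.

The idea that volume conveys the quality of information is due to Blume et al. [1994]. Monzón and Rapp [2014] show that asymptotic learning of a binary state survives uncertainty about one's position. Vives [1993] obtains slow learning from noise in a public statistic, whereas our prices are observed exactly. Our beliefs about position follow Piccione and Rubinstein [1997], and the geometric horizon follows Wilson [2014]. Finite-memory lower bounds [Leighton and Rivest 1986] do not apply to a real-valued price. We know of no earlier polynomial lower bound in our setting.

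Two classical ideas guide the proof: the local time of a martingale, and De Giorgi's method of iterating a truncated energy estimate across scales.

## 2. Bayesian Traders Who See Only the Price

### 2.1 Market and Equilibrium

A single security pays the outcome $x\in[0,1]$. The cost function is $T(\theta)=\log\int e^{\theta x}\,d\nu(x)$, where $\nu$ has a Lebesgue density bounded between two positive constants. Let $f(x;\mu)$ be the Lebesgue density of the member of this exponential family with mean $\mu$.

The true mean $\mu$ has a prior supported on a compact interval $M\subset(0,1)$, with density bounded between two positive constants there. The market opens at $p_0=\mathbf E\mu$. Trader $t$ sees the current price and one fresh draw $x_t\sim f(\cdot;\mu)$, and sets
$$p_t=s(p_{t-1},x_t).$$
After each trade the market closes with probability $1/N$, independently of everything else, where $N\ge2$. The security is then settled on another fresh draw. Write $n$ for the number of trades and $\gamma=1-1/N$.

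A trader does not know $t$. The expected number of traders who face a pair $(p,\mu)$ in a set $A$ is
$$\Pi(A)=\sum_{t\ge0}\gamma^t\,\mathbf P\big((p_t,\mu)\in A\big).$$
Write $\Pi(dp,d\mu)=\pi(dp)\beta_p(d\mu)$. The *mass* of a set of prices means its $\pi$-measure, so the total mass is $N$. The distribution $\beta_p$ is a trader's belief on seeing $p$. Being risk-neutral and trading once, he moves the price to the expected payoff.

**Definition 2.1.** A measurable strategy $s$ is an *equilibrium* if, for $\pi$-almost every $p$ and almost every $x$,
$$s(p,x)=\frac{\int\mu f(x;\mu)\,\beta_p(d\mu)}{\int f(x;\mu)\,\beta_p(d\mu)}.$$

We measure performance by the *regret*
$$R=\int(p-\mu)^2\,d\Pi=\operatorname{Var}\mu+(N-1)\,\mathbf E(p_n-\mu)^2.\tag{1}$$
KL divergence is comparable to squared distance on $M$, so in equilibrium $R$ is also the cumulative excess log loss, up to constant factors.

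Suppose first that $t$ is posted. For fixed $t$, the posterior mean is strictly increasing in the sufficient statistic $x_1+\dots+x_t$. By induction, $p_t=\mathbf E[\mu\mid x_1,\dots,x_t]$. Comparison with the sample mean gives $\mathbf E(p_t-\mu)^2\le1/(4t)$, and hence $R\le(1+\log N)/4$. Our main result concerns the market without the count.

**Theorem 2.2.** *An equilibrium exists for every $N\ge2$. For every $\varepsilon>0$ and all sufficiently large $N$, every equilibrium satisfies*
$$N^{1/2-\varepsilon}\le R\le\tfrac14\sqrt N.$$

We do not know whether the lower bound can be improved to a constant times $\sqrt N$. Our proof does not cover unbounded outcomes or several securities.

### 2.2 Examples: Hiding the Count in the Price

The lower bound needs both the equilibrium condition and the continuity of the outcome.

**Example 2.3.** Choose disjoint countable dense sets $D_0,D_1,\dots\subset(0,1)$ with $p_0\in D_0$. On seeing $p\in D_{t-1}$, report a point of $D_t$ within $2^{-t}$ of $((t-1)p+x)/t$. Then $p_t$ is within $2/t$ of the sample mean, so $R=O(\log N)$. This strategy uses only the price, but for large $N$ it is not an equilibrium.

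**Example 2.4.** Let outcomes be binary, with a $\mathrm{Beta}(a,b)$ prior such that $1,a,b$ are linearly independent over the rationals. The posterior mean $(a+j)/(a+b+t)$ determines both the number of successes $j$ and the count $t$. Full aggregation is therefore an equilibrium.

## 3. Equilibrium Prices

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to constant factors. Constants may depend on $\nu$, the prior, and the fixed parameters $\eta,\delta$ introduced later. They never depend on $N$ or the equilibrium. Lebesgue measure is written $|\cdot|$.

### 3.1 A Single Trade

**Lemma 3.1.** *Let $\beta$ be a belief on $M$ with mean $p$ and variance $v>0$. Let $\beta'$ be the posterior after one observation, with mean $p'$ and variance $v'$.*

1. *We have $v'\asymp v$, $\ \mathbf Ev'=v-\mathbf E(p'-p)^2$, and $\|\beta'-\beta\|_{TV}\lesssim\sqrt v$.*
2. *If $\varphi$ is 1-Lipschitz, then $\int\varphi\,d(\beta'-\beta)$ has mean zero and absolute value $\lesssim v$.*
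3. *The law of $p'$ has density $\asymp1/v$ on an interval $J$ and zero elsewhere. The point $p$ lies in $J$, at distance $\asymp v$ from each endpoint.*

*Proof.* On $M$, the likelihood $f(x;\cdot)$ is uniformly Lipschitz and bounded above and below. Hence $d\beta'/d\beta\asymp1$ and $|d\beta'/d\beta-1|\lesssim|\mu-p|+\sqrt v$. For independent copies $\mu_1,\mu_2$ we have
$$\operatorname{Cov}(a,b)=\tfrac12\mathbf E\big[(a(\mu_1)-a(\mu_2))(b(\mu_1)-b(\mu_2))\big].$$
These facts and the law of total variance give part 1. Part 2 follows because the integral equals $\operatorname{Cov}_\beta(\varphi,f(x;\cdot))/\int f(x;\cdot)\,d\beta$.

For part 3, $dp'/dx=\operatorname{Cov}_{\beta'}(\mu,\theta(\mu))\asymp v$, while $x$ has density $\asymp1$. This gives the density of $p'$ and shows $|J|\asymp v$. The mean of a distribution with density $\lesssim1/v$ is at distance $\gtrsim v$ from the ends of its support. ∎

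After $t$ observations the log likelihood is $O(t)$-Lipschitz in $\mu$. The density $\lambda$ of the posterior with respect to the prior therefore satisfies
$$\sup\lambda\lesssim t+1,\qquad\operatorname{Lip}\lambda\lesssim(t+1)^2.\tag{2}$$

### 3.2 Existence

**Proposition 3.2.** *An equilibrium exists.*

*Proof.* For a probability density $\beta$ on $M$, let $\Gamma(\beta)$ be the joint density of $(p',\mu)$ in Lemma 3.1. The map $\Gamma$ is continuous in $L^1$. Indeed, if $\beta_j\to\beta$, the joint densities of $(x,\mu)$ converge in $L^1$, and the maps $x\mapsto p'$ converge in $C^1$ to a map with positive derivative.

Extend $\Gamma$ homogeneously to nonnegative integrable functions. For a joint probability density $q$ on $[0,1]\times M$, set
$$\mathcal Tq=\frac1N\,\Gamma(\text{prior})+\gamma\int\Gamma\big(q(y,\cdot)\big)\,dy.$$
Since $\Gamma$ is continuous and preserves the norm, $\mathcal T$ is continuous in $L^1$.

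Let $\mathcal K$ consist of the joint densities of $(y,\mu)$ in which $y$ is a randomized function of $(n,x_1,\dots,x_n)$. This set is nonempty and convex. It is preserved by $\mathcal T$ because $n$ is geometric.

For $q\in\mathcal K$, the belief given $y$ is a conditional average of full-history posteriors. By (2), the expected Lipschitz norm of its density relative to the prior is bounded in terms of $N$. By Markov's inequality and Arzelà–Ascoli, for each $\epsilon>0$ this belief lies with probability at least $1-\epsilon$ in a compact set that does not depend on $q$. Closed convex hulls of compact sets in $L^1$ are compact, so $\mathcal T(\mathcal K)$ is totally bounded.

Schauder's theorem gives a fixed point $q\in\overline{\mathcal K}$. Put $\Pi=\delta_{p_0}\otimes\text{prior}+(N-1)q$, and let $s$ be the Bayesian response to $\Pi$. The fixed point equation says that $\Pi$ equals $\delta_{p_0}\otimes\text{prior}$ plus $\gamma$ times its image under one trade. Iterating shows that $\Pi$ is the measure generated by $s$. ∎

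### 3.3 Balance and the Upper Bound

Fix any equilibrium. Likelihoods are positive, so $\beta_p$ is equivalent to the prior for $\pi$-almost every $p$. Let $v(p)>0$ be its variance. Write $\mathbf E_p$ and $\mathbf P_p$ for one Bayesian trade from $\beta_p$. Let $k_p$ be the density of the new price and $J_p$ its support.

By Lemma 3.1, $\pi=\delta_{p_0}+w(y)\,dy$, the belief $\beta_{p_0}$ is the prior, and
$$w(y)=\gamma\int k_p(y)\,\pi(dp),\qquad w(y)\,\beta_y=\gamma\int k_p(y)\,\beta'_{p,y}\,\pi(dp).\tag{3}$$
Here $\beta'_{p,y}$ is the posterior of a trader who moves the price from $p$ to $y$. We take the first identity as the pointwise definition of $w$. The second holds almost everywhere.

Each $\beta'_{p,y}$ has mean $y$. Hence $\beta_y$ has mean $y$, and $R=\int v\,d\pi$. Moreover, *$v(y)$ is the average of $v'$ over the traders who arrive at $y$*. Note the distinction between the trader's own variance $v'$ and the variance $v(p')$ that his successor attributes to the price. At the $\pi$-null set of exceptional prices in the interior of $M$, we assign any nondegenerate belief with the right mean.

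Summing over trades gives, for bounded measurable $F$,
$$\int\mathbf E_p\big[F(p',\mu)-F(p,\mu)\big]\,\pi(dp)=\mathbf E\big[F(p_n,\mu)-F(p_0,\mu)\big].\tag{4}$$

**Proposition 3.3.** *We have $4\int v^2\,d\pi\le\operatorname{Var}\mu-\mathbf E(p_n-\mu)^2$. Consequently $R\le\frac14\sqrt N$.*

*Proof.* Since $x\in[0,1]$,
$$v(p)=\operatorname{Cov}_p(\mu,x)=\operatorname{Cov}_p(p',x)\le\tfrac12\big(\mathbf E_p(p'-p)^2\big)^{1/2}.$$
Square, integrate, and apply (4) with $F=(p-\mu)^2$. The bound on $R$ follows from Cauchy–Schwarz and $\operatorname{Var}\mu\le1/4$. ∎

### 3.4 Local Time

To record where price movement takes place, define
$$\psi_p(y)=\mathbf E_p(p'-y)_+-(p-y)_+,\qquad L_A(y)=\int_A\psi_p(y)\,\pi(dp).$$
We call $L_A$ the *local time* of the set of prices $A$. The function $\psi_p$ is nonnegative, 1-Lipschitz and zero outside $J_p$, and $\psi_p''=k_p-\delta_p$. By Lemma 3.1,
$$\psi_p\lesssim v(p)^2k_p,\qquad\psi_p(y)\gtrsim v(p)\quad\text{when }|y-p|\le c\,v(p),\tag{5}$$
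for a small constant $c$. By (4), the local time of all prices is
$$L(y)=\mathbf E(p_n-y)_+-(p_0-y)_+\le1.\tag{6}$$

**Lemma 3.4.** *Let $W$ be an interval, let $A\subseteq\{v\le|W|\}$, and suppose $L_A\le a$ on $W$.*

1. *For each interval $I\subseteq W$, $\ \int_{A\cap I}v\min(v,|I|)\,d\pi\lesssim a|I|$.*
2. *For $z\in W$ and $s>0$, $\ \pi\{p\in A\cap W:v(p)\ge s,\ \operatorname{dist}(z,J_p)\le2s\}\lesssim a/s$.*

*In addition:*

3. *For almost every $y$, $\ w(y)v(y)^2\lesssim1$.*

*Proof.* For part 1, integrate the lower bound in (5) over $I$.

In part 2, the prices with $V\le v<2V$ lie within $O(V)$ of $z$. They have mass $\lesssim a/V$ by part 1. Sum over $V=2^js$.

For part 3, (3) gives $w(y)v(y)=\gamma\int k_p(y)v'\,\pi(dp)$. Arrivals with $v'\le v(y)/2$ contribute at most half. The others have $v(p)\gtrsim v(y)$, $y\in J_p$ and $k_p(y)v'\lesssim1$. Part 2 with $W=[0,1]$ and $a=1$ now gives $w(y)v(y)\lesssim1/v(y)$. ∎

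## 4. Pooling at a Common Price

An unconfident trader takes a large step and may land anywhere in a large interval. He then raises the variance attributed to that price, whoever else arrives there. We show that a population of confident prices cannot persist under such arrivals if its own local time is small.

Throughout this section, fix an interval $I$ of length $2h$, with $h<v(p_0)$, and a number $\sigma>0$ such that
$$\pi\{p:J_p\supseteq I\}\ge\sigma.\tag{7}$$
Fix also a function $\varphi:M\to[0,1]$ with Lipschitz constant at most $1/h$. Put
$$g(p)=\int\varphi\,d\beta_p,\qquad g'=\int\varphi\,d\beta',\qquad S(r,\kappa)=\{p:v(p)\le r,\ g(p)>\kappa\}.$$

**Lemma 4.1.** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $\kappa\ge0$, $X>0$ and $W=[z-r,z+r]\subseteq I$. Suppose $L_{S(r,\kappa)}\le Xr$ on $W$. Then:*

1. *$\big|S(cr,\kappa+2\eta)\cap[z-cr,z+cr]\big|\le CrX/\sigma$.*
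2. *$L_{S(s,\kappa+2\eta)}(z)\le CXs$ whenever $CrX/\sigma\le s\le cr$.*

*Proof.* Let $A=S(r,\kappa)\cap W$. By Lemma 3.4(1), $\int_Av^2\,d\pi\lesssim Xr^2$. Put $\rho=c_0r$, with $c_0$ a small constant, and define
$$G(p)=g(p)-\frac{v(p)}\rho-\frac{(p-z)^2}{\rho^2},\qquad G'=g'-\frac{v'}\rho-\frac{(p'-z)^2}{\rho^2}.$$
For a level $\lambda\ge\kappa$, let $u=(G-\lambda)_+^2$ and $u'=(G'-\lambda)_+^2$.

*An energy estimate.* Both $u$ and $u'$ vanish unless $p\in A$. This is clear for $u$. If $u'>0$, then $v'<\rho$ and $|p'-z|<\rho$, so $v(p)$ and $|p-z|$ are $O(\rho)$. Also $g(p)>\kappa+v'/\rho-O(v(p)/h)$. For small $c_0$ these bounds imply $p\in A$. Note that $u(p_0)=0$.

For $p\in A$, Lemma 3.1 gives $|G'-G|\lesssim v/r$ and $|\mathbf E_p(G'-G)|\lesssim v^2/r^2$. Since $G,G'\le1$ and $t\mapsto t_+^2$ has a Lipschitz derivative,
$$|u'-u|\lesssim v/r,\qquad|\mathbf E_p(u'-u)|\lesssim v^2/r^2.\tag{8}$$
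Define
$$D(y)=\int k_p(y)\,u'\,\pi(dp)-w(y)u(y),$$
with $u'$ evaluated at $p'=y$. By (3), $G(y)$ is the average of $G'$ over arrivals at $y$. Therefore, almost everywhere,
$$D(y)\ge\int k_p(y)\Big[u'-u(y)-2\sqrt{u(y)}\,\big(G'-G(y)\big)\Big]\pi(dp).\tag{9}$$
The bracket is nonnegative by convexity, so $D\ge0$. By (8),
$$\int D(y)\,dy=\int\mathbf E_p(u'-u)\,\pi(dp)\lesssim X.\tag{10}$$

*Part 1.* Take $\lambda=\kappa$, and consider $y$ with $G(y)\ge\kappa+\eta$. Then $y\in I$. Each price counted in (7) has $v'\gtrsim h$, so $v'\ge2\rho$ for small $c_0$. For such a price $u'=0$ and $G'\le1-v'/\rho$. The bracket in (9) is then at least $\eta v'/\rho$. Since $k_p(y)v'\gtrsim1$, we get $D(y)\gtrsim\sigma/r$. By (10), the set $E=\{G\ge\kappa+\eta\}$ satisfies
$$|E|\lesssim rX/\sigma.$$
For small $c$ it contains the set in part 1.

*Part 2.* Now take $\lambda=\kappa+\eta$, so that $u=0$ outside $E$. Put $m(y)=\int k_p(y)u(p)\,\pi(dp)$. On $A$ we have $u(p)\le2u'+O(v^2/r^2)$. Hence (10) gives
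$$\int_{E^c}m(y)\,dy\lesssim X.\tag{11}$$

For large $C$, the ratio $|E|/s$ is as small as we wish. A trade from a price with $v>s$ therefore lands outside $E$ with probability at least $1/2$. So (11) implies
$$\int_{\{v>s\}}u\,d\pi\lesssim X.\tag{12}$$
By (11) we can also choose $y_-<z<y_+$, each at distance between $s$ and $2s$ from $z$, with $m(y_\pm)\lesssim X/s$. Let
$$H(y)=\int_{\{v\le s\}}u(p)\,\psi_p(y)\,\pi(dp).$$
By (5), $H(y_\pm)\lesssim s^2m(y_\pm)\lesssim Xs$.

Let $\chi$ be the tent function with support $[y_-,y_+]$ and peak $\chi(z)=1$. Write $\Delta\chi=\chi(p')-\chi(p)$. Then
$$0\le\int\chi D\,dy=\int u\,\mathbf E_p[\Delta\chi]\,d\pi+\int\mathbf E_p[\Delta\chi\,(u'-u)]\,d\pi+\int\chi\,\mathbf E_p[u'-u]\,d\pi.\tag{13}$$
The third term is $O(X)$ by (8).

The second term is $\lesssim r^{-1}\int_Av\,\mathbf E_p|\Delta\chi|\,d\pi$. We split this integral according to whether $p$ is within a large constant multiple of $s$ from $z$.

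- For the nearby prices, $v\,\mathbf E_p|\Delta\chi|\lesssim v\min(v,s)/s$. They contribute $O(Xr)$ by Lemma 3.4(1).
- For the others, the integrand vanishes unless $\operatorname{dist}(z,J_p)\le2s$, which forces $v\ge s$. It is then $v\,\mathbf E_p\chi(p')\lesssim s$. They contribute $O(Xr)$ by Lemma 3.4(2).

So the second term is also $O(X)$.

In the first term, prices with $v>s$ contribute $O(X)$ by (12). Since $\psi_p''=k_p-\delta_p$, the remaining prices contribute exactly
$$\frac{H(y_-)-H(z)}{z-y_-}+\frac{H(y_+)-H(z)}{y_+-z}.$$
Thus (13) gives $H(z)\lesssim Xs$.

Finally, if $p\in S(s,\kappa+2\eta)$ and $\psi_p(z)>0$, then $|p-z|\lesssim s$. For small $c$ this gives $u(p)\ge\eta^2/4$, and part 2 follows. ∎

Part 2 reproduces its hypothesis at a much smaller scale, losing only a constant in $X$. We can therefore iterate it.

**Proposition 4.2.** *Fix $\delta\in(0,1/100)$ and let $N$ be sufficiently large. Let $z$ be the center of $I$. Suppose*
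$$L_{S(h,1/4)}\le N^{-\delta}\sigma h\ \text{ on }I,\qquad N^{-3}\le v(z)\le N^{-\delta}h.$$
*Then*
$$\mathbf P_z\big(v(p')\le N^{\delta/4}v(z)\text{ and }g(p')>\tfrac12\big)\le N^{-\delta/2}.$$

*Proof.* Choose a geometric sequence from $r_0=h/2$ to $r_K=N^{\delta/3}v(z)$, with $r_j/r_{j+1}\in[N^{\delta/4},N^{\delta/2}]$ and $K\le\lceil6/\delta\rceil$. Put $\eta=1/(8\lceil6/\delta\rceil+8)$ and $\kappa_j=1/4+2j\eta$. With $C$ from Lemma 4.1, put $X_j=2C^jN^{-\delta}\sigma$.

For large $N$ we have $Cr_jX_j/\sigma\le r_{j+1}\le cr_j$. Applying Lemma 4.1(2) at each center within $r_j$ of $z$ shows by induction that
$$L_{S(r_j,\kappa_j)}\le X_jr_j\quad\text{on }[z-2r_j,z+2r_j].$$
Now apply Lemma 4.1(1) at scale $r_K$. Since $\kappa_K+2\eta\le1/2$, the points $y\in J_z$ with $v(y)\le N^{\delta/4}v(z)$ and $g(y)>1/2$ have measure $\lesssim N^{-2\delta/3}v(z)$. The result follows from $k_z\lesssim1/v(z)$. ∎

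## 5. Slow Aggregation in Every Equilibrium

Fix $\delta\in(0,1/100)$ and let $N$ be large. Throughout this section we assume, for a contradiction, that
$$R\le N^{1/2-10\delta}.\tag{14}$$
Put $b=N^{-1/4+\delta}$. The symbols $\lessapprox$ and $\gtrapprox$ hide fixed powers of $\log N$.

Call a price $z$ *ordinary* if $N^{-3}\le v(z)\le N^{-1/2}$. Call it *unstable* if
$$\mathbf P_z\big(v(p')\le N^{\delta/4}v(z)\big)\le N^{-\delta/2}.$$
We will show that nearly all prices are unstable. This is impossible, because variances are bounded.

### 5.1 Ordinary Prices

**Lemma 5.1.** *The prices that are not ordinary have mass $\lesssim N^{1-10\delta}$.*

*Proof.* For $v>N^{-1/2}$, use Markov's inequality and (14). For small variances, Chebyshev's inequality and (2) give
$$\pi\{v<N^{-3}\}\le2\,\Pi\{|p-\mu|\le2N^{-3/2}\}\lesssim N^{-3/2}\sum_{t\ge0}\gamma^t(t+1)=N^{1/2}.\qquad∎$$

**Lemma 5.2.** *Let $Y$ contain all prices that are not ordinary. Suppose every price outside $Y$ and within $N^{-1/3}$ of a set $Z$ is unstable. Then $\pi(Z)\lesssim\pi(Y)$.*

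*Proof.* Start the Markov chain with transition densities $k_p$ at a point of $Z$, and run it for $K=\lceil12/\delta\rceil$ steps. Until it hits $Y$, its steps are $O(N^{-1/2})$, so it stays among unstable prices. The variance cannot grow by more than a factor $N^{\delta/4}$ at each of $K$ steps. Hence the chain hits $Y$ with probability at least $1-KN^{-\delta/2}$.

By (3), the image of $\pi$ under $j$ steps is at most $\gamma^{-j}\pi$. Summing over $0\le j\le K$ proves the claim. ∎

### 5.2 Large Trades

We first show that, apart from the opening trade, little price movement comes from steps larger than $b$.

**Lemma 5.3.** *For every $V\ge b/2$,*
$$\int_{\{V\le v<2V\}}v(y)^2w(y)\,dy\le(\log N)^{-3}.$$

*Proof.* Suppose not. By Lemma 3.4(3), there is a set $F$ with $|F|\gtrapprox1$ on which $V\le v<2V$ and $V^{-2}\lessapprox w\lesssim V^{-2}$.

Cut $[0,1]$ into equal cells of length $\asymp V$, short enough that $J_p$ contains the cell of $p$ whenever $p\in F$. Cut these into equal subcells of length $r\asymp VN^{-2\delta}$. Discard every cell and every subcell in which $F$ has density below $|F|/4$. At least half of $F$ survives, so the surviving subcells have total length $\gtrapprox1$.

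Each surviving subcell contains points $y_1<y_2$ of $F$ with $y_2-y_1\gtrapprox r$. It is also contained in $J_p$ for a set of prices of mass $\sigma\gtrapprox1/V$, namely the points of $F$ in its cell.

We bound the local time of small steps on $[y_1,y_2]$. Let $A=\{v\le C_0r\}$, with $C_0\ge1$ chosen so that $|J_p|>r$ for $p\notin A$. By (3) and (5), $L_A(y_i)\lesssim r^2w(y_i)\lesssim r^2/V^2$. By (6), $L''\ge-\delta_{p_0}$. As $p_0\notin A$, we obtain, in the sense of distributions,
$$L_A''=L''-L_{A^c}''\ge-\int_{A^c}k_p\,\pi(dp).$$
If $p\notin A$ and $J_p$ meets $[y_1,y_2]$, then $J_p$ contains $y_1$ or $y_2$. So on this interval the last integral is $\lesssim w(y_1)+w(y_2)\lesssim V^{-2}$. Together with the endpoint bounds, this gives
$$L_A\lesssim r^2/V^2\quad\text{on }[y_1,y_2].$$

Put $h=(y_2-y_1)/4$. Then $h\gtrapprox N^{-1/4-\delta}$ and $r^2/V^2\lessapprox N^{-2\delta}\sigma h$. Proposition 4.2 with $\varphi\equiv1$ shows that every ordinary price in the middle half of $[y_1,y_2]$ is unstable. Let $Z$ be the union of the middle quarters of these intervals. Lemmas 5.1 and 5.2 give $\pi(Z)\lesssim N^{1-10\delta}$.

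On the other hand, $\mu$ lies in one of the middle eighths with probability $\gtrapprox1$. By (14),
$$\Pi\{|p-\mu|>N^{-1/4-2\delta}\}\le N^{1-6\delta}.$$
Hence $\pi(Z)\gtrapprox N$, a contradiction. ∎

**Corollary 5.4.** *Outside a set of prices of mass $o(N)$, we have $L_{\{v\le b\}}\ge1/\log N$.*

*Proof.* Let $L^+$ be the local time of $\{v>b\}\setminus\{p_0\}$. Summing Lemma 5.3 over dyadic scales gives $\int L^+dy\lesssim(\log N)^{-2}$. By Lemma 3.4(2), $L^+$ is $O(1/b)$-Lipschitz. Therefore
$$\frac1N\int L^+\,d\pi\le\mathbf EL^+(\mu)+O\big(b^{-1}\sqrt{R/N}\big)\lesssim(\log N)^{-2}.$$
So $L^+\le1/\log N$ outside mass $o(N)$.

By (1) and (6), $L_{\{v\le b\}}+L^+=L-\psi_{p_0}$ is within $\sqrt{R/(N-1)}$ of
$$U(y)=\mathbf E(\mu-y)_+-\mathbf E(p_1-y)_+.$$
This function is 1-Lipschitz and depends on neither $N$ nor the equilibrium. It is positive in the interior of $M$, by strict Jensen's inequality, because the first trader's posterior has full support. Since $U(\mu)>0$ almost surely, (14) gives $L-\psi_{p_0}\ge2/\log N$ outside mass $o(N)$. ∎

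### 5.3 Concentrated Beliefs

Next we show that prices with concentrated beliefs have little local time. Cover $M$ by consecutive blocks $B$ of length $b$. Put
$$\varphi_B(\mu)=\big(1-\operatorname{dist}(\mu,B)/b\big)_+,\qquad g_B(p)=\int\varphi_B\,d\beta_p,\qquad a_B=\sup_y\int g_B(p)\psi_p(y)\,\pi(dp).$$
Call a block *good* if $a_B\le N^{-3\delta}$.

**Lemma 5.5.** *The blocks that are not good have total mass $o(N)$.*

*Proof.* Apply (4) to $F(p,\mu)=\varphi_B(\mu)|p-y|$. Since $\mathbf E_pg_B'=g_B(p)$,
$$2\int g_B(p)\psi_p(y)\,\pi(dp)+\int\mathbf E_p\big[(g_B'-g_B)(|p'-y|-|p-y|)\big]\,\pi(dp)\le\mathbf E\varphi_B(\mu).$$
Thus $a_B\lesssim\mathbf E\varphi_B(\mu)+\int v\,\mathbf E_p|g_B'-g_B|\,d\pi$. As $\sum_B\varphi_B\le3$, Lemma 3.1 gives $\sum_B|g_B'-g_B|\lesssim\sqrt v$. By Cauchy–Schwarz and Proposition 3.3,
$$\sum_Ba_B\lesssim1+\int v^{3/2}\,d\pi\lesssim\sqrt R.$$
The blocks that are not good therefore have total length $\lesssim bN^{3\delta}\sqrt R\le N^{-\delta}$. So $\mu$ is within $b$ of one with probability $o(1)$. Finally, $\Pi\{|p-\mu|>b\}=o(N)$ by (14). ∎

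*Proof of Theorem 2.2.* Existence and the upper bound are Propositions 3.2 and 3.3. It remains to contradict (14).

Let $Z^*$ be the set of ordinary prices $z$ that lie in a good block and satisfy $L_{\{v\le b\}}(z)\ge1/\log N$. We have shown that its complement has mass $o(N)$. Fix $z\in Z^*$, with block $B$.

*Choosing a scale.* Prices with $v<N^{-2}$ contribute $O(1/N)$ to the local time. So we can assign to $z$ a dyadic $V\in[N^{-2}/2,b]$ with
$$L_{\{V\le v<2V\}}(z)\gtrsim(\log N)^{-2}.$$
The prices contributing to this integral have mass $\lesssim1/V$, by Lemma 3.4(2). Put $h=cV(\log N)^{-2}$, with $c$ small. Those with $\psi_p(z)\le h$ contribute at most half of the integral. The others therefore have mass $\sigma\gtrapprox1/V$. They lie within $O(V)$ of $z$, and they satisfy $J_p\supseteq[z-h,z+h]$ because $\psi_p$ is 1-Lipschitz. Thus (7) holds with $\sigma h\gtrapprox1$.

*Prices with $v(z)\le N^{-\delta}h$.* Since $B$ is good,
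$$L_{\{g_B>1/4\}}\le4N^{-3\delta}\quad\text{everywhere}.\tag{15}$$
So Proposition 4.2 applies with $\varphi=\varphi_B$. If $y\in J_z$ and $v(y)\le N^{\delta/4}v(z)$, then
$$g_B(y)\ge1-\frac{|y-z|+\sqrt{v(y)}}b>\frac12.\tag{16}$$
The condition on $g$ in that proposition is therefore automatic, and $z$ is unstable.

*Prices with $v(z)>N^{-\delta}h$.* Fix $V$ and cut $[0,1]$ into cells of length $V$. A cell containing a price assigned to $V$ has mass $\gtrapprox1/V$ within distance $O(V)$. There are therefore $\lessapprox NV$ such cells.

Each cell meets at most two blocks, and $g_B(z)>1/2$ by (16) with $y=z$. By (15) and Lemma 3.4(1), the prices of the present kind in one cell have mass
$$\lesssim\frac{N^{-3\delta}V}{(N^{-\delta}h)^2}\lessapprox\frac{N^{-\delta}}V.$$
Summing over cells and the $O(\log N)$ scales gives mass $\lessapprox N^{1-\delta}=o(N)$.

It follows that the set $Z$ of ordinary unstable prices has a complement $Y$ of mass $o(N)$. Lemma 5.2 gives $\pi(Z)=o(N)$ as well. This contradicts the fact that the total mass is $N$. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

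## 6. Coarse Volume Information

The market maker need not publish the exact count. Suppose it displays a level in $\{1,\dots,k\}$, starting at 1. Put $a=N^{1/(k+1)}$. After each trade at level $j<k$, if the market remains open, the level advances with probability $a^{-(j+1)}$. Traders condition on the level and the price. The argument of Proposition 3.2, applied to one level at a time, gives an equilibrium.

**Proposition 6.1.** *Every equilibrium of this market has $R\le kN^{1/(k+1)}$.*

*Proof.* Condition on reaching level $j$. Its duration is geometric, with mean $N_j\in[a^{j+1}/2,a^{j+1}]$. Let $R_j$ be the regret incurred there. Let $e_j$ be the mean squared error of its last price, and put $e_0=\operatorname{Var}\mu$. The joint law of that last price and $\mu$ does not depend on whether the level ended by advancing or by closing.

The proof of Proposition 3.3 and the identity (1) give
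$$R_j\le\tfrac12\sqrt{N_j(e_{j-1}-e_j)},\qquad R_j=e_{j-1}+(N_j-1)e_j\ge N_je_j.$$
Thus $R_1\le a$. If $R_{j-1}\le a$, then $e_{j-1}\le2a^{1-j}$, and so $R_j\le\frac12\sqrt{2a^2}\le a$. Summing over the levels proves the result. ∎

A single bit therefore lowers the regret from $N^{1/2+o(1)}$ to at most $2N^{1/3}$. With $k=\lceil\log N\rceil$, a display of $O(\log\log N)$ bits gives regret $O(\log N)$, the same bound as posting the count.
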